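\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\qed}{\hfill$\blacksquare$}
\newcommand{\pf}{\smallskip\noindent{\bf Proof. }}
\allowdisplaybreaks

\title{\bf\Large A Short Proof of the Generalized Divergence Bounds on the Excess Minimum Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y\to X\to Z$ be a Markov chain of random vectors. Estimating $Y$ from $Z$ rather than from $X$ raises the smallest achievable expected loss by an amount called the excess minimum risk. Omanwar, Alajaji and Linder (2025) bounded this amount by means of a conditional R\'enyi divergence of order $\alpha\in(0,1)$, for losses whose sub-Gaussian parameter may vary with the target. We prove their theorem, with the same hypotheses and the same constant, by one application of H\"older's inequality followed by one expectation. We also give short proofs of their companion bounds for the $\alpha$-Jensen-Shannon divergence and Sibson's mutual information. In the Sibson case our argument dispenses with the auxiliary distribution method, avoids a gap in the original proof, and replaces an exponential moment of the sub-Gaussian parameter by its mean.
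\end{abstract}

\section{Introduction}

When an observation $X$ is compressed or corrupted into $Z$, the best possible estimate of a hidden vector $Y$ can only get worse. The excess minimum risk measures this deterioration. Gy\"orfi {\em et al.}~\cite{GLW} controlled it by the mutual information lost in passing from $X$ to $Z$. Omanwar {\em et al.}~\cite[Theorem~1]{OAL} proved a bound in terms of the R\'enyi divergence of any order $\alpha\in(0,1)$, and added counterparts for the $\alpha$-Jensen-Shannon divergence and the Sibson mutual information~\cite[Theorems~2 and~3]{OAL}. The purpose of this paper is to give a simpler proof of the R\'enyi bound, and of the other two along with it.

\medskip

The proofs in~\cite{OAL}, which are the only ones we know of, draw on the study of generalization error. Xu and Raginsky~\cite{XR17} bounded that error by a mutual information. Modak {\em et al.}~\cite{Modak} obtained R\'enyi versions from a variational formula for the R\'enyi divergence~\cite{ACD,Birrell}. Aminian {\em et al.}~\cite{Aminian} obtained Jensen-Shannon and Sibson versions by comparing two laws with an auxiliary third one. Building on these works, \cite{OAL} develops a separate decoupling lemma for each information measure. In the R\'enyi case the variational formula leads to a quadratic polynomial, whose discriminant gives a square-root bound. That bound is carried through two rounds of conditioning, each with a Cauchy-Schwarz step, and is then combined with a data processing inequality for the minimum risk~\cite{XR22}. The other two cases also involve a case analysis on signs, and the Sibson case uses a tilted joint law and a decomposition into Kullback-Leibler (KL) divergences.

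\medskip

Our proof fixes $Y=y$ and $Z=z$ at the same time. H\"older's inequality then gives an estimate that is {\em linear} in the mean losses, the divergence and the sub-Gaussian parameter. Such an estimate can simply be averaged, and a square root appears only when a free scalar is chosen at the end. The R\'enyi bound therefore needs no variational theorem, decoupling lemma or Cauchy-Schwarz step. The same H\"older estimate also gives the Sibson bound: we take logarithms before averaging over $y$ for R\'enyi, and after averaging over $y$ for Sibson. This removes the tilted joint law and its KL decomposition, together with a step of~\cite{OAL} that fails for non-constant sub-Gaussian parameters (Remark~\ref{rem:gap}).

\medskip

The elementary inequalities we use are not new. The H\"older step in Lemma~\ref{lem:holder} is the easy half of the variational formula of~\cite{ACD,Birrell}. Lemma~\ref{lem:js} is a one-sided form of the estimate in~\cite[Proposition~1]{Aminian}, proved by the usual argument for the transportation lemma~\cite[Lemma~4.18]{BLM}. For the first two theorems, then, the change of measure is the one underlying~\cite{OAL}, and the gain lies in proving it directly and discarding the steps around it. For the third theorem the route is different. Its closest antecedents are the work of Esposito {\em et al.}~\cite[Theorem~4]{EVG}, who apply H\"older's inequality one variable at a time, and the representation in~\cite[Theorem~5.2]{EGI}, whose easy half corresponds to our~\eqref{eq:lower}. The comparison of $X$ with a copy drawn afresh given $Z$ comes from~\cite{GLW,OAL}. Our proofs quote none of these results and use only textbook facts.

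\medskip

Section~\ref{sec:prelim} fixes the setting and notation. Section~\ref{sec:main} contains the proofs; the main theorem needs only Lemmas~\ref{lem:resample} and~\ref{lem:holder}. Section~\ref{sec:example} shows by an example that the first two bounds have optimal constants, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Setup}

Let $Y\in\mathbb{R}^k$, $X\in\mathbb{R}^m$ and $Z\in\mathbb{R}^n$ form a Markov chain $Y\to X\to Z$, and let $l:\mathbb{R}^k\times\mathbb{R}^k\to[0,\infty)$ be a measurable loss. Put
\[
L_l^*(Y|X)=\inf_f\E[l(Y,f(X))],\qquad L_l^*(Y|Z)=\inf_g\E[l(Y,g(Z))],
\]
with $f$ and $g$ ranging over measurable maps into $\mathbb{R}^k$. We call $f$ optimal if it attains the first infimum. We assume $L_l^*(Y|X)<\infty$, so that the excess minimum risk $L_l^*(Y|Z)-L_l^*(Y|X)$ is well defined.

Given an estimator $f$, choose regular conditional distributions and write
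\[
P^{y,z}=P_{X|Y=y,Z=z},\qquad Q^z=P_{X|Z=z},\qquad h_y(x)=l(y,f(x)).
\]
All of our proofs compare the two mean losses
\[
a(y,z)=\E_{P^{y,z}}[h_y],\qquad b(y,z)=\E_{Q^z}[h_y].
\]

\subsection{Definitions}

Throughout, $\alpha\in(0,1)$, $\beta=1-\alpha$, and logarithms are natural.

\begin{definition}{\rm\cite{vEH}}
If probability measures $P,Q$ have densities $p,q$ with respect to a measure $\nu$ (for instance $\nu=P+Q$), their R\'enyi divergence is
\[
D_\alpha(P\|Q)=-\frac1\beta\log\int p^\alpha q^\beta\,d\nu\ \in[0,\infty].
\]
Writing $d(y,z)=D_\alpha(P^{y,z}\|Q^z)$, we follow~\cite{OAL} in setting
\[
D_\alpha(P_{X|Y,Z}\|P_{X|Z}|P_{Y,Z})=\E[d(Y,Z)].
\]
\end{definition}

\begin{definition}{\rm\cite{Lin}}
With $M=\alpha P+\beta Q$ and $\KL(R\|M)=\E_R[\log\frac{dR}{dM}]$, the $\alpha$-Jensen-Shannon divergence is
\[
JS_\alpha(P\|Q)=\alpha\KL(P\|M)+\beta\KL(Q\|M).
\]
Its conditional version is the average over the conditioning variable.
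\end{definition}

Given $Z=z$, the joint law of $(Y,X)$, the product of its marginals and their mixture have the same $Y$-marginal. The chain rule for the KL divergence therefore gives
\begin{equation}\label{eq:jschain}
JS_\alpha(P_{Y,X|Z}\|P_{Y|Z}P_{X|Z}|P_Z)=\E\big[JS_\alpha(P^{Y,Z}\|Q^Z)\big].
\end{equation}

\begin{definition}{\rm\cite{Sibson}}
The Sibson mutual information of a pair $(U,V)$ is
\[
I_\alpha^S(U;V)=\min_{Q_U}D_\alpha(P_{U,V}\|Q_UP_V),
\]
and $P_{U^*}$ denotes a minimizing distribution.
\end{definition}

When $I_\alpha^S(U;V)$ is finite, the familiar closed form of the minimizer reads
\begin{equation}\label{eq:sibson}
e^{-\frac\beta\alpha D_\alpha(P_{V|U=u}\|P_V)}\,P_U(du)=e^{-\frac\beta\alpha I_\alpha^S(U;V)}\,P_{U^*}(du).
\end{equation}
To check this, let $w(u)$ be the exponential on the left, and let $\rho$ be the density with respect to $P_U$ of the absolutely continuous part of $Q_U$. By H\"older's inequality,
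$e^{-\beta D_\alpha(P_{U,V}\|Q_UP_V)}=\E_{P_U}[w^\alpha\rho^\beta]\le(\E_{P_U}[w])^\alpha$,
with equality exactly when $\rho=w/\E_{P_U}[w]$.

\begin{definition}
For $v>0$, a real function $h$ is $v$-sub-Gaussian under $P$ if it is $P$-integrable and
\[
\E_P[e^{\lambda h}]\le\exp\Big(\lambda\E_P[h]+\frac{\lambda^2v}{2}\Big)\qquad\text{for all }\lambda\in\mathbb{R}.
\]
\end{definition}

Below, conditions involving $y$ or $z$ are required only outside a $P_{Y,Z}$-null set. This covers the hypotheses as they are used in~\cite{OAL}, namely for almost every $z$ and then for every $y$.

\section{Bounding Excess Minimum Risk}\label{sec:main}

Someone who sees only $Z$ can draw a substitute for $X$ from $Q^Z$ and feed it to $f$. The risk of this procedure is $\E[b(Y,Z)]$, which gives the last step of all three proofs.

\begin{lemma}\label{lem:resample}
Let $f$ be any estimator, $A\in[0,\infty]$ and $B\in(0,\infty)$. If
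\begin{equation}\label{eq:linear}
\E[b(Y,Z)]\le\E[a(Y,Z)]+\frac At+\frac{tB}{2}\qquad\text{for all }t>0,
\end{equation}
then $L_l^*(Y|Z)\le\E[l(Y,f(X))]+\sqrt{2AB}$.
\end{lemma}

\pf
Like every probability kernel into a Euclidean space, $Q^z$ can be simulated: there is a jointly measurable $\phi$ such that $\phi(z,\cdot)$ maps the uniform law on $[0,1]$ to $Q^z$ for each $z$~\cite[Lemma~3.22]{Kallenberg}. For each $u$, the map $z\mapsto f(\phi(z,u))$ is an estimator of $Y$ from $Z$. By Tonelli's theorem,
\[
\E[b(Y,Z)]=\int_0^1\E\big[l\big(Y,f(\phi(Z,u))\big)\big]\,du\ \ge\ L_l^*(Y|Z).
\]
Finally, $\E[a(Y,Z)]=\E[l(Y,f(X))]$ and $\inf_{t>0}(A/t+tB/2)=\sqrt{2AB}$.
\qed

\subsection{R\'enyi Divergence Based Upper Bound}

The product $p^\alpha q^\beta$ does not change when $p$ is multiplied by $e^{\beta g}$ and $q$ by $e^{-\alpha g}$. This observation gives the estimate we need.

\begin{lemma}\label{lem:holder}
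Let $h$ be $v$-sub-Gaussian under $Q$, with $b=\E_Q[h]$. For every probability measure $P$ and every $t>0$,
\begin{equation}\label{eq:holder}
\exp\Big(-\frac\beta\alpha D_\alpha(P\|Q)-\frac{\alpha\beta t^2v}{2}\Big)\le\E_P\big[e^{\beta t(h-b)}\big].
\end{equation}
\end{lemma}

\pf
By H\"older's inequality and sub-Gaussianity under $Q$,
\begin{align*}
e^{-\beta D_\alpha(P\|Q)}&=\int\big(p\,e^{\beta t(h-b)}\big)^\alpha\big(q\,e^{-\alpha t(h-b)}\big)^\beta\,d\nu\\
&\le\big(\E_P\big[e^{\beta t(h-b)}\big]\big)^\alpha\big(e^{\alpha^2t^2v/2}\big)^\beta .
\end{align*}
Raise both sides to the power $1/\alpha$.
\qed

\medskip

We can now prove the main theorem, which is~\cite[Theorem~1]{OAL}.

\begin{theorem}\label{thm:renyi}
Let $f$ be optimal. Suppose that $h_y$ is $\sigma^2(y)$-sub-Gaussian under both $Q^z$ and $P^{y,z}$, where $\E[\sigma^2(Y)]<\infty$. Then for every $\alpha\in(0,1)$,
\begin{equation}\label{eq:renyi}
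L_l^*(Y|Z)-L_l^*(Y|X)\le\sqrt{\frac{2\E[\sigma^2(Y)]}{\alpha}\,D_\alpha(P_{X|Y,Z}\|P_{X|Z}|P_{Y,Z})}.
\end{equation}
\end{theorem}

\pf
Apply Lemma~\ref{lem:holder} to $h_y$, $P^{y,z}$ and $Q^z$. By sub-Gaussianity under $P^{y,z}$, the logarithm of the right side of~\eqref{eq:holder} is at most
\[
\beta t\big(a(y,z)-b(y,z)\big)+\frac{\beta^2t^2\sigma^2(y)}{2}.
\]
Comparing this with the exponent on the left, dividing by $\beta t$ and using $\alpha+\beta=1$, we get
\[
b(y,z)\le a(y,z)+\frac{d(y,z)}{\alpha t}+\frac{t\,\sigma^2(y)}{2}.
\]
Every term is non-negative, so we may take expectations. The result is~\eqref{eq:linear} with $A=\E[d(Y,Z)]/\alpha$ and $B=\E[\sigma^2(Y)]$. Since $f$ is optimal, Lemma~\ref{lem:resample} gives~\eqref{eq:renyi}.
\qed

\begin{remark}
As $D_\alpha\le\KL$, letting $\alpha\to1$ in~\eqref{eq:renyi} gives the bound $\sqrt{2\E[\sigma^2(Y)]\,I(X;Y|Z)}$. If $I(Z;Y)<\infty$, the Markov property turns $I(X;Y|Z)$ into $I(X;Y)-I(Z;Y)$, which is the form found in~\cite{GLW}.
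\end{remark}

\subsection{$\alpha$-Jensen-Shannon Divergence Based Upper Bound}

For this divergence, Jensen's inequality takes the place of H\"older's.

\begin{lemma}\label{lem:js}
If $h$ is $v$-sub-Gaussian under $M=\alpha P+\beta Q$, then for every $t>0$,
\[
\E_Q[h]\le\E_P[h]+\frac{JS_\alpha(P\|Q)}{\alpha\beta t}+\frac{tv}{2}.
\]
\end{lemma}

\pf
For $R\in\{P,Q\}$ the density $r=dR/dM$ is bounded, so $h$ and $\log r$ are $R$-integrable. Jensen's inequality gives
\[
\lambda\E_R[h]-\KL(R\|M)=\E_R\Big[\log\frac{e^{\lambda h}}{r}\Big]\le\log\E_M[e^{\lambda h}]\le\lambda\E_M[h]+\frac{\lambda^2v}{2}.
\]
Add $\alpha$ times the case $(R,\lambda)=(P,-\beta t)$ to $\beta$ times the case $(R,\lambda)=(Q,\alpha t)$. The terms in $\E_M[h]$ cancel, leaving
$\alpha\beta t(\E_Q[h]-\E_P[h])-JS_\alpha(P\|Q)\le\alpha\beta t^2v/2$.
\qed

\medskip

Averaging this estimate gives~\cite[Theorem~2]{OAL}.

\begin{theorem}\label{thm:js}
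Let $f$ be optimal and $\alpha\in(0,1)$. Suppose that $h_y$ is $\sigma^2(y)$-sub-Gaussian under $\alpha P^{y,z}+(1-\alpha)Q^z$, where $\E[\sigma^2(Y)]<\infty$. Then
\begin{equation}\label{eq:js}
L_l^*(Y|Z)-L_l^*(Y|X)\le\sqrt{\frac{2\E[\sigma^2(Y)]}{\alpha(1-\alpha)}\,JS_\alpha(P_{Y,X|Z}\|P_{Y|Z}P_{X|Z}|P_Z)}.
\end{equation}
\end{theorem}

\pf
Apply Lemma~\ref{lem:js} to $h_y$, $P^{y,z}$ and $Q^z$, and take expectations. This gives~\eqref{eq:linear} with $A=\E[JS_\alpha(P^{Y,Z}\|Q^Z)]/(\alpha\beta)$ and $B=\E[\sigma^2(Y)]$. Now use~\eqref{eq:jschain} and Lemma~\ref{lem:resample}.
\qed

\subsection{Sibson Mutual Information Based Upper Bound}

Let $I_\alpha(z)$ be the Sibson mutual information of $(U,V)=(Y,X)$ under $P_{Y,X|Z=z}$, and let $P_{Y^*|Z=z}$ be the corresponding minimizer. In~\cite{OAL}, $I_\alpha(Z)$ is written $I_\alpha^S(P_{Y,X|Z},P_{Y^*|Z})$. For a positive measurable function $\gamma^2$, put
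\[
\Gamma(z)=\E_{P_{Y^*|Z=z}}[\gamma^2(Y^*)],\qquad \Phi(z)=\log\E_{P_{Y^*|Z=z}}\big[e^{\gamma^2(Y^*)}\big].
\]
Theorem~3 of~\cite{OAL} is the following statement with $\Phi$ in place of $\Gamma$. It follows from ours, because $\Gamma\le\Phi$ by Jensen's inequality.

\begin{theorem}\label{thm:sibson}
Let $f$ be optimal and $\alpha\in(0,1)$. Suppose that
\begin{enumerate}
\item[(i)] $h_y$ is $\gamma^2(y)$-sub-Gaussian under $Q^z$, where $\E[\Gamma(Z)]<\infty$;
\item[(ii)] the function $H(y,x)=l(y,f(x))$ is $\frac{\sigma^2}{4}$-sub-Gaussian under both $P_{Y,X|Z=z}$ and $P_{Y|Z=z}P_{X|Z=z}$, for a constant $\sigma^2$.
\end{enumerate}
Then
\[
L_l^*(Y|Z)-L_l^*(Y|X)\le\sqrt{\frac{2\big((1-\alpha)\sigma^2+\alpha\E[\Gamma(Z)]\big)}{\alpha}\,\E[I_\alpha(Z)]}.
\]
\end{theorem}

\pf
We may assume $\E[I_\alpha(Z)]<\infty$. Fix $t>0$ and a non-exceptional $z$ with $I_\alpha(z)$ and $\Gamma(z)$ finite. Let $\E_z$ denote expectation under $P_{Y,X|Z=z}$. The means of $H$ under the two laws in (ii) are $\bar a(z)=\E_z[a(Y,z)]$ and $\bar b(z)=\E_z[b(Y,z)]$. We estimate
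\[
K=\E_z\big[e^{\beta t(H(Y,X)-b(Y,z))}\big]
\]
from both sides.

For the lower bound, apply Lemma~\ref{lem:holder} to $h_y$, $P^{y,z}$ and $Q^z$, and integrate over $P_{Y|Z=z}$. Using~\eqref{eq:sibson} and then Jensen's inequality,
\begin{align}
K&\ge\E_z\big[e^{-\frac\beta\alpha d(Y,z)}\,e^{-\alpha\beta t^2\gamma^2(Y)/2}\big]\nonumber\\
&=e^{-\frac\beta\alpha I_\alpha(z)}\,\E_{P_{Y^*|Z=z}}\big[e^{-\alpha\beta t^2\gamma^2(Y^*)/2}\big]\nonumber\\
&\ge\exp\Big(-\frac\beta\alpha I_\alpha(z)-\frac{\alpha\beta t^2\Gamma(z)}{2}\Big).\label{eq:lower}
\end{align}
For the upper bound, Jensen's inequality gives $e^{-2\beta t\,b(y,z)}\le\E_{Q^z}[e^{-2\beta th_y}]$. Hence, by the Cauchy-Schwarz inequality and (ii),
\begin{align}
K&\le\Big(\E_z\big[e^{2\beta tH}\big]\ \E_{P_{Y|Z=z}P_{X|Z=z}}\big[e^{-2\beta tH}\big]\Big)^{1/2}\nonumber\\
&\le\exp\Big(\beta t\big(\bar a(z)-\bar b(z)\big)+\frac{\beta^2t^2\sigma^2}{2}\Big).\label{eq:upper}
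\end{align}
Comparing the exponents in~\eqref{eq:lower} and~\eqref{eq:upper} and dividing by $\beta t$ yields
\[
\bar b(z)\le\bar a(z)+\frac{I_\alpha(z)}{\alpha t}+\frac t2\big(\beta\sigma^2+\alpha\Gamma(z)\big).
\]
Average over $z$ and apply Lemma~\ref{lem:resample}.
\qed

\begin{remark}\label{rem:gap}
In the arXiv version of~\cite{OAL}, the proof of the Sibson decoupling lemma (Lemma~6 there) passes from $\log\E[e^{\lambda^2\gamma^2(U^*)/2}]$ to the upper bound $\frac{\lambda^2}{2}\log\E[e^{\gamma^2(U^*)}]$ for all real $\lambda$. This is valid for $\lambda^2\le2$. For $\lambda^2>2$, Jensen's inequality gives the strict reverse inequality unless $\gamma^2(U^*)$ is almost surely constant. In~\eqref{eq:lower} we need a lower bound on an exponential moment instead, and Jensen's inequality provides one for every $t$. The bound stated in~\cite{OAL} is therefore correct despite this gap.
\end{remark}

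For bounded losses we recover Corollaries~1--3 of~\cite{OAL}.

\begin{corollary}\label{cor:bounded}
If $\|l\|_\infty=\sup l\in(0,\infty)$, then, whether or not an optimal estimator exists,
\[
L_l^*(Y|Z)-L_l^*(Y|X)\le\|l\|_\infty\sqrt{C_\alpha/2},
\]
where $C_\alpha$ is any one of
\[
\frac{\E[d(Y,Z)]}{\alpha},\qquad\frac{\E[JS_\alpha(P^{Y,Z}\|Q^Z)]}{\alpha(1-\alpha)},\qquad\frac{(4-3\alpha)\,\E[I_\alpha(Z)]}{\alpha}.
\]
\end{corollary}

\pf
By Hoeffding's lemma~\cite[Lemma~2.2]{BLM}, a function with values in $[0,c]$ is $\frac{c^2}{4}$-sub-Gaussian under every law. Every $f$ thus satisfies the sub-Gaussian hypotheses above, with $\sigma^2(y)=\gamma^2(y)=\|l\|_\infty^2/4$ and with the constant $\sigma^2=\|l\|_\infty^2$ in Theorem~\ref{thm:sibson}. Optimality was not used in deriving~\eqref{eq:linear}, so Lemma~\ref{lem:resample} gives $L_l^*(Y|Z)\le\E[l(Y,f(X))]+\|l\|_\infty\sqrt{C_\alpha/2}$. Take the infimum over $f$.
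\qed

\section{Numerical Example}\label{sec:example}

A very noisy binary channel shows that no other argument could improve the constants in Theorems~\ref{thm:renyi} and~\ref{thm:js}.

\begin{example}
Let $Y$ be uniform on $\{0,1\}$, let $X$ be obtained by flipping $Y$ with probability $(1-\epsilon)/2$, where $0<\epsilon<1$, and let $Z$ be constant. Under the $0$--$1$ loss the excess minimum risk is $\epsilon/2$, and we may take $\sigma^2(y)=1/4$. For either value of $y$, as $\epsilon\to0$,
\begin{align*}
d(y,z)&=-\frac1\beta\log\frac{(1+\epsilon)^\alpha+(1-\epsilon)^\alpha}{2}=\frac{\alpha\epsilon^2}{2}+O(\epsilon^4),\\
JS_\alpha(P^{y,z}\|Q^z)&=\alpha\psi(\epsilon)-\psi(\alpha\epsilon)=\frac{\alpha\beta\epsilon^2}{2}+O(\epsilon^4),
\end{align*}
where $\psi(s)=\frac{1+s}{2}\log(1+s)+\frac{1-s}{2}\log(1-s)$. For each fixed $\alpha$, the right sides of~\eqref{eq:renyi} and~\eqref{eq:js} are therefore both $\frac\epsilon2(1+O(\epsilon^2))$. At $\alpha=1/2$ and $\epsilon=0.2$ they are approximately $0.1008$ and $0.1006$, against a true value of $0.1$.
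\end{example}

\section{Conclusion}\label{sec:conclusion}

The R\'enyi bound of Omanwar, Alajaji and Linder follows from one H\"older inequality, applied at fixed $(y,z)$ and averaged in linear form. Averaging the same inequality over $y$ before taking logarithms proves their Sibson bound under a weaker moment assumption, and using Jensen's inequality in its place proves their Jensen-Shannon bound. The constants in the R\'enyi and Jensen-Shannon bounds are optimal for every $\alpha$. We have not determined the best constant in the Sibson bound.

\end{document}
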